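\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{cite}

\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sc}{{\cS^c}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bth}{\bm{\theta}}

\begin{document}

\title{A Short Proof of the Strong Converse for the\\ $K$-User Gaussian Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
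\maketitle

\begin{abstract}
This paper gives a short proof of the strong converse for the $K$-user Gaussian multiple-access channel (MAC) with a power
constraint on each codeword: at every rate tuple outside the capacity region, the average error probability tends to one. The
theorem is due to Fong and Tan, who used wringing and quantization. Han and Yagi recently reproved it through a spectral
decomposition of the second-moment matrices of the inputs. Our proof starts from one observation. A subset of a codebook that
maximizes its size times a Gaussian function of its radius has sub-Gaussian tails in every direction, because a cap of a ball fits
into a smaller ball. Once each codebook is split into such subsets, the recentered codewords of different users are nearly
orthogonal with high probability, and the usual single-user argument applies. The resulting inequality also shows that the
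probability of correct decoding decays exponentially outside the capacity region, and that, at any fixed error probability below
one, the rates at blocklength $n$ exceed the region by at most $O(n^{-1/2})$.
\end{abstract}

\begin{center}
\textbf{Index Terms}
\end{center}
\begin{quote}\small
Gaussian multiple-access channel, strong converse, exponential strong converse, codebook partition, sub-Gaussian tails,
information spectrum
\end{quote}

%% ====================================================================
\section{Introduction}\label{sec:intro}

\subsection{Background}

The capacity region of the Gaussian multiple-access channel (MAC) was found by Cover \cite{Cov75} and Wyner \cite{Wyn74}. It limits
the total rate of each set $\cS$ of users to $\frac12\log(1+P_\cS/N)$, where $P_\cS$ is their total power and $N$ is the noise power.
The \emph{strong converse} asserts that a violation of any one of these limits drives the average error probability to one. With
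one user this is a classical result of Shannon \cite{Sha59}. With several users, the energy of the sum of the codewords includes
their inner products, and these can be of the order of the blocklength $n$ even though the codewords are independent.

Fong and Tan \cite{FT16} first proved the theorem, for any number $K$ of users. They quantized the inputs and applied the wringing
technique that Dueck \cite{Dueck81} and Ahlswede \cite{Ahl82} had developed for discrete MACs, and they obtained a rate remainder
$O(\sqrt{(\log n)/n})$. For two users, Kosut \cite{Kos22} reduced the remainder to $O(n^{-1/2})$ by a new form of wringing, and Tan
\cite{Tan26} determined the second-order region at the corner points by splitting $\R^n$ into a diffuse and an exceptional subspace.
Han and Yagi \cite[Theorem~4]{HY26} adapted Tan's splitting to prove the $K$-user theorem without wringing. Theirs is the simplest
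earlier proof known to us. In later work on two-user discrete MACs, Yavas and Tan \cite{YT26} obtained second-order converses by
partitioning each codebook into cells with sub-Gaussian projections. We also use such cells. The point of this paper is that, for
the Gaussian MAC, they can be produced in a few lines, at a cost that the converse bound recovers exactly.

\subsection{Contributions and Organization}

All results concern an arbitrary fixed number of users, per-codeword power constraints and the average error probability.
\begin{itemize}
\item In Sec.~\ref{sec:partition} we describe the channel and split an arbitrary codebook, apart from a small remainder, into cells
with sub-Gaussian tails (Lemma~\ref{lem:partition}).
\item In Sec.~\ref{sec:bound} we run the single-user converse argument on the cells. This bounds the probability of correct decoding
of every code at every blocklength (Theorem~\ref{thm:bound}).
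\item In Sec.~\ref{sec:sc} we read off the strong converse (Theorem~\ref{thm:sc}), and then exponential decay and an $O(n^{-1/2})$ rate
remainder (Corollary~\ref{cor:quant}). The same argument bounds the information spectrum of arbitrary independent power-limited inputs
(Theorem~\ref{thm:spectrum}).
\item In Sec.~\ref{sec:discussion} we compare the proof with those of \cite{HY26}, \cite{FT16}, \cite{Kos22} and \cite{YT26}.
\end{itemize}
Closing comments are in Sec.~\ref{sec:conc}.

\subsection{How to Read This Paper}

The whole proof is the chain Lemma~\ref{lem:partition}, Theorem~\ref{thm:bound}, Theorem~\ref{thm:sc}. The remarks and the Appendix
can be skipped. No earlier converse result is assumed. The classical direct coding theorem is quoted once, only to express the
conclusion in terms of the capacity region.

The idea is as follows. A codeword of one user can have a large inner product with many codewords of another user only if those
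codewords crowd into a cap of the power ball. Such a cap lies in a smaller ball with a different center, so these codewords spend
part of their energy on a common offset that carries no information. If we restrict the code to them and subtract the offset, we
lose messages but save energy. We make the best possible trade of this kind, after which no crowded cap is left.

\subsection{Notation}

Rates are in nats, and $[1:K]\equiv\{1,\ldots,K\}$. For $\cS\subseteq[1:K]$, with complement $\Sc$, we put
$P_\cS\equiv\sum_{k\in\cS}P_k$, $R_\cS\equiv\sum_{k\in\cS}R_k$, $M_\cS\equiv\prod_{k\in\cS}M_k$ and $X_\cS\equiv(X_k)_{k\in\cS}$.
Norms and inner products are Euclidean, and balls are closed. Random vectors lie in $\R^n$, and their dependence on $n$ is not shown.

%% ====================================================================
\section{A Partition Lemma}\label{sec:partition}

\subsection{$K$-User Gaussian MAC with Power Constraint}

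Fix $N>0$ and $\bP=(P_1,\ldots,P_K)$ with all $P_k>0$. At blocklength $n$ the channel output is
\begin{equation}\label{eq:channel}
Z=X_1+\cdots+X_K+V,\qquad V\sim\cN(0,NI_n),
\end{equation}
with $V$ independent of the inputs. We write $W^n(\bz\,|\,\bx_1,\ldots,\bx_K)$ for the density of $Z$ given the inputs.

In an $(n,M_1,\ldots,M_K,\varepsilon_n)$ \emph{code}, user $k$ has codewords $\bu_k(1),\ldots,\bu_k(M_k)\in\R^n$, not necessarily distinct,
that obey the power constraint $\|\bu_k(j)\|^2\le nP_k$. The receiver has disjoint Borel sets $D_{\bj}\subseteq\R^n$, one for each message
tuple $\bj=(j_1,\ldots,j_K)$. The messages $J_k$ are independent and uniform on $[1:M_k]$, user $k$ sends $X_k=\bu_k(J_k)$, and
$\varepsilon_n\equiv\Pr\{Z\notin D_{\bJ}\}$ with $\bJ=(J_1,\ldots,J_K)$. Finally, let
\begin{equation}\label{eq:region}
\sfC_\cS\equiv\frac12\log\Bigl(1+\frac{P_\cS}{N}\Bigr),\qquad
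\Pi_{\bP}\equiv\bigl\{\bR\in\R_+^K:R_\cS\le\sfC_\cS\mbox{ whenever }\emptyset\ne\cS\subseteq[1:K]\bigr\}.
\end{equation}

\subsection{The Partition Lemma}

The lemma concerns a single codebook and involves neither the channel nor the decoder.

\begin{lemma}[Partition lemma]\label{lem:partition}
Let $\bu(1),\ldots,\bu(M)\in\R^n$ satisfy $\|\bu(j)\|^2\le nP$, and let $a,t>0$. There are disjoint nonempty subsets of $[1:M]$, called
\emph{cells}, that cover all but at most $e^{-t}M$ indices. Each cell $A$ has a center $\bc\in\R^n$ and a radius $r\ge0$ such that
\begin{gather}
\|\bu(j)-\bc\|^2\le r^2\le nP\qquad(j\in A),\label{eq:radius}\\
\frac{|A|}{M}\ge\exp\Bigl(-t-\frac{nP-r^2}{2a}\Bigr),\label{eq:size}
\end{gather}
and, for $J$ uniform on $A$, every unit vector $\bth$ and every $h\ge0$,
\begin{equation}\label{eq:tail}
\Pr\bigl\{\langle\bu(J)-\bc,\bth\rangle\ge h\bigr\}\le e^{-h^2/(2a)}.
\end{equation}
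\end{lemma}

\begin{proof}
For nonempty $A\subseteq[1:M]$, let $r(A)\le\sqrt{nP}$ be the radius of the smallest ball containing $\{\bu(j):j\in A\}$, and give $A$ the weight
\begin{equation}\label{eq:weight}
w(A)\equiv|A|\,e^{-r(A)^2/(2a)}.
\end{equation}
As long as the set $B$ of unassigned indices has more than $e^{-t}M$ elements, take a nonempty $A\subseteq B$ of largest weight as the
next cell. Let $\bc$ and $r$ be the center and radius of its smallest ball. Then \eqref{eq:radius} holds, and
$w(A)\ge w(B)\ge e^{-t}Me^{-nP/(2a)}$ gives \eqref{eq:size}.

For \eqref{eq:tail}, let $H\equiv\{j\in A:\langle\bu(j)-\bc,\bth\rangle\ge h\}$, which we may assume nonempty. Every $j\in H$ satisfies
\begin{equation}\label{eq:cap}
\|\bu(j)-\bc-h\bth\|^2=\|\bu(j)-\bc\|^2-2h\langle\bu(j)-\bc,\bth\rangle+h^2\le r^2-h^2.
\end{equation}
Thus $r(H)^2\le r^2-h^2$, and $w(H)\le w(A)$ gives $|H|\le e^{-h^2/(2a)}|A|$.
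\end{proof}

\begin{remark}[Origins of the construction]\label{rem:origins}
Both ingredients are known in other fields. Andoni and Razenshteyn \cite{AR15}, in nearest-neighbor search, repeatedly remove dense
caps from a point set and enclose them in smaller balls. Peeling off extremal subsets, whose extremality forces a regularity
property, is the scheme of the density-restoring partition of G\"o\"os, Pitassi and Watson \cite[Sec.~3.3]{GPW17}.
Lemma~\ref{lem:partition} joins the two through the weight \eqref{eq:weight}, which is chosen to fit the Gaussian channel
(Remark~\ref{rem:weight}).
\end{remark}

%% ====================================================================
\section{An Upper Bound on the Probability of Correct Decoding}\label{sec:bound}

\subsection{The Per-Blocklength Bound}

\begin{theorem}[Per-blocklength bound]\label{thm:bound}
Let $\cS\subseteq[1:K]$ be nonempty, and put $m\equiv|\cS|$ and $b\equiv(m+1)^2$. For every $(n,M_1,\ldots,M_K,\varepsilon_n)$ code for the
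channel \eqref{eq:channel} with power constraint $\bP$, and every $t>0$,
\begin{equation}\label{eq:bound}
1-\varepsilon_n\le be^{-t}+\frac1{M_\cS}\exp\bigl(n\sfC_\cS+b\sqrt{nt}+mt\bigr).
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:bound}}

\paragraph*{Roadmap of the proof}
We condition on the cells that contain the messages (Step~0). All cross terms are then small (Step~1), so the channel density is
dominated by a multiple of one isotropic Gaussian density (Step~2). Summing over the decoding sets ends the proof (Step~3).

Number the users so that $\cS=[1:m]$, and let $a\equiv N+P_\cS$.

\medskip
\emph{Step 0 (Conditioning on the cells).} Apply Lemma~\ref{lem:partition}, with $P=P_k$ and these $a$ and $t$, to the codebook of each
$k\in\cS$. The probability that some $J_k$, $k\in\cS$, lies in no cell is at most $me^{-t}$.

Now fix a cell $A_k$, with center $\bc_k$ and radius $r_k$, for each $k\in\cS$, and fix a message $j_k$ for each $k\in\Sc$. Until the
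final averaging, all probabilities are conditional on $J_k\in A_k$ $(k\in\cS)$ and $J_k=j_k$ $(k\in\Sc)$. The messages remain
independent, and $\bJ$ is uniform on a product set $\mathcal{A}$. By \eqref{eq:size},
\begin{equation}\label{eq:count}
|\mathcal{A}|=\prod_{k\in\cS}|A_k|\ge M_\cS\,e^{-mt-\Delta},\qquad\Delta\equiv\frac1{2a}\Bigl(nP_\cS-\sum_{k\in\cS}r_k^2\Bigr).
\end{equation}
Put $Y_0\equiv V$ and $Y_k\equiv X_k-\bc_k$ for $k\in\cS$. These vectors are independent, and $Z-\bs=Y_0+Y_1+\cdots+Y_m$ for the constant
vector $\bs\equiv\sum_{k\in\cS}\bc_k+\sum_{k\in\Sc}X_k$.

\medskip
\emph{Step 1 (Cross terms and noise).} For $0\le i\le m$ and every unit vector $\bth$ we have
$\Pr\{\langle Y_i,\bth\rangle\ge\sqrt{2at}\}\le e^{-t}$. For $i\ge1$ this is \eqref{eq:tail}, and for $i=0$ it is the Gaussian tail bound,
since $N\le a$. Also $\|Y_k\|\le\sqrt{na}$ for $k\ge1$, by \eqref{eq:radius}. Conditioning on $Y_k$, we see that each of the
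$m(m+1)/2$ inequalities
\begin{equation}\label{eq:cross}
\langle Y_i,Y_k\rangle\le a\sqrt{2nt}\qquad(0\le i<k\le m)
\end{equation}
fails with probability at most $e^{-t}$. The same is true of
\begin{equation}\label{eq:noise}
n-\|V\|^2/N\le2\sqrt{nt}.
\end{equation}
This is the standard chi-square bound \cite[Lemma~1]{LM00}: apply Markov's inequality to
$\E\,e^{\lambda(n-\|V\|^2/N)}=e^{\lambda n}(1+2\lambda)^{-n/2}\le e^{n\lambda^2}$ with $\lambda=\sqrt{t/n}$.

\medskip
\emph{Step 2 (Likelihood ratio).} Let $q$ be the density of $\cN(\bs,aI_n)$, and let $G$ be the event that \eqref{eq:cross} and
\eqref{eq:noise} all hold. On $G$, expanding the square gives
$\|Z-\bs\|^2\le\|V\|^2+\sum_{k\in\cS}r_k^2+m(m+1)a\sqrt{2nt}$. Since $\frac1N-\frac1a=\frac{P_\cS}{aN}$, it follows that, on $G$,
\begin{align}
\log\frac{W^n(Z\,|\,X_{[1:K]})}{q(Z)}&=n\sfC_\cS+\frac{\|Z-\bs\|^2}{2a}-\frac{\|V\|^2}{2N}\notag\\
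&\le n\sfC_\cS-\Delta+\frac{P_\cS}{2a}\Bigl(n-\frac{\|V\|^2}{N}\Bigr)+\frac{m(m+1)}2\sqrt{2nt}\notag\\
&\le n\sfC_\cS-\Delta+b\sqrt{nt}\;\equiv\;L.\label{eq:ratio}
\end{align}

\medskip
\emph{Step 3 (Summing over the decoding sets).} By \eqref{eq:ratio}, the channel density is at most $e^Lq$ on $G$. As the sets $D_{\bj}$
are disjoint,
\begin{equation}\label{eq:sum}
\Pr\bigl(\{Z\in D_{\bJ}\}\cap G\bigr)\le\frac1{|\mathcal{A}|}\sum_{\bj\in\mathcal{A}}\int_{D_{\bj}}e^Lq(\bz)\,d\bz
\le\frac{e^L}{|\mathcal{A}|}\le\frac1{M_\cS}\exp\bigl(n\sfC_\cS+b\sqrt{nt}+mt\bigr).
\end{equation}
In the last step $\Delta$ cancels between \eqref{eq:count} and \eqref{eq:ratio}, so the bound does not depend on the cells and messages
fixed in Step~0. Average over them. The events excluded in Steps~0 and 1 have total probability at most
$\bigl(m+\frac{m(m+1)}2+1\bigr)e^{-t}\le be^{-t}$, and \eqref{eq:bound} follows.\hfill$\Box$

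\begin{remark}[The choice of the weight]\label{rem:weight}
The derivative of $\frac12\log(1+P/N)$ at $P=P_\cS$ is $1/(2a)$. The weight \eqref{eq:weight} thus prices energy at its marginal value in
rate. A cell may be exponentially smaller than its codebook, but its radius is then small enough to make up the loss. This is the
cancellation in \eqref{eq:sum}, and it is the reason why no bound on the number of cells is needed.
\end{remark}

%% ====================================================================
\section{The Strong Converse and Its Refinements}\label{sec:sc}

\begin{definition}\label{def:sc}
A sequence of $(n,M_{1,n},\ldots,M_{K,n},\varepsilon_n)$ codes \emph{has rate tuple} $\bR\in\R_+^K$ if
$\liminf_n\frac1n\log M_{k,n}\ge R_k$ for all $k$. The \emph{capacity region} is the closure of the set of rate tuples of code sequences
with $\varepsilon_n\to0$. The channel has the \emph{strong converse property} if $\varepsilon_n\to1$ for all code sequences that have a rate
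tuple outside the capacity region.
\end{definition}

The direct coding theorem of Cover \cite{Cov75} and Wyner \cite{Wyn74} (see \cite[Ch.~4]{EGK11} for $K$ users) states that the capacity
region of \eqref{eq:channel} with power constraint $\bP$ contains $\Pi_{\bP}$.

\begin{theorem}[Strong converse; Fong and Tan \cite{FT16}, in the form of {\cite[Theorem~4]{HY26}}]\label{thm:sc}
Let $K\ge1$ and $N,P_1,\ldots,P_K>0$. If a sequence of codes for the channel \eqref{eq:channel} with power constraint $\bP$ has a rate
tuple $\bR\in\R_+^K\setminus\Pi_{\bP}$, then $\varepsilon_n\to1$. Consequently, the channel has the strong converse property.
\end{theorem}

\begin{proof}
Choose a nonempty $\cS$ and $\eta>0$ with $R_\cS>\sfC_\cS+\eta$. Then $M_{\cS,n}\ge e^{n(\sfC_\cS+\eta)}$ for all large $n$, and
\eqref{eq:bound} with $t=\sqrt n$ gives
\[
1-\varepsilon_n\le be^{-\sqrt n}+\exp\bigl(-n\eta+bn^{3/4}+m\sqrt n\bigr)\to0.
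\]
The last assertion holds because, by the direct coding theorem, a tuple outside the capacity region is outside $\Pi_{\bP}$.
\end{proof}

Other choices of $t$ give sharper statements.

\begin{corollary}[Exponential decay and rate remainder]\label{cor:quant}
For every code and every $\cS$ as in Theorem~\ref{thm:bound}, the following hold.
\begin{enumerate}
\item[(a)] If $\frac1n\log M_\cS\ge\sfC_\cS+\eta$ with $\eta>0$, then
$1-\varepsilon_n\le(b+1)\exp\bigl(-n\min\{\eta^2/(4b^2),1\}\bigr)$.
\item[(b)] If $\varepsilon_n\le\varepsilon<1$, then
\[
\log M_\cS\le n\sfC_\cS+b\sqrt{n\log\frac{b+1}{1-\varepsilon}}+(m+1)\log\frac{b+1}{1-\varepsilon}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $t=n\sigma^2$ with $\sigma\equiv\min\{\eta/(2b),1\}$. Then $b\sqrt{nt}+(m+1)t\le2bn\sigma\le n\eta$, so the last term of
\eqref{eq:bound} is at most $e^{-t}$. For (b), take $t=\log\frac{b+1}{1-\varepsilon}$. Then $1-\varepsilon_n\ge(b+1)e^{-t}$, so the last term of
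\eqref{eq:bound} is at least $e^{-t}$.
\end{proof}

Han and Yagi derive the strong converse from a bound on the information spectrum of general inputs \cite[Lemma~4]{HY26}, which is of
interest in itself. We did not need such a bound, but our argument gives one. Its proof is in the Appendix.

\begin{theorem}[Spectral-sup bound]\label{thm:spectrum}
Let the inputs $X_1,\ldots,X_K$ of \eqref{eq:channel} be independent, with $\|X_k\|^2\le nP_k$ almost surely. For $\cS$, $m$, $b$ as in
Theorem~\ref{thm:bound} and every $t>0$,
\begin{equation}\label{eq:spectrum}
\Pr\Bigl\{\log\frac{W^n(Z\,|\,X_{[1:K]})}{p_{Z|X_\Sc}(Z\,|\,X_\Sc)}>n\sfC_\cS+b\sqrt{nt}+(m+1)t\Bigr\}\le(b+1)e^{-t},
\end{equation}
where $p_{Z|X_\Sc}$ is the conditional density of the output (the unconditional one if $\Sc=\emptyset$).
\end{theorem}

With $t=\sqrt n$, this shows that the normalized information density has limit superior in probability at most $\sfC_\cS$, for every
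sequence of such inputs.

%% ====================================================================
\section{Discussion}\label{sec:discussion}

\begin{remark}[Relation to \cite{HY26}]
Han and Yagi combine a $K$-user converse lemma of Verd\'u--Han type \cite{VH94} with their spectrum bound. To prove the latter, they
diagonalize the sum of the users' second-moment matrices, cut its spectrum at $\sqrt n$, and build a reference law with different
variances on the two resulting subspaces. They then control four random terms by trace and moment computations, and change measure
back to the true output law.

Our proof shares the classical parts of theirs: the users outside $\cS$ are fixed, a square is expanded in a Gaussian likelihood
ratio, and \eqref{eq:sum} is the counting argument behind the Verd\'u--Han lemma. The rest is replaced by the two comparisons
$w(A)\ge w(B)$ and $w(A)\ge w(H)$ of Lemma~\ref{lem:partition}. No second-moment matrix, subspace or true output law enters the proof of
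Theorem~\ref{thm:sc}, and the single estimate \eqref{eq:cross} covers both the signal--signal and the signal--noise terms. The shorter
proof is also sharper. In \cite[Remark~9]{HY26}, the probability of correct decoding outside $\Pi_{\bP}$ is bounded by $O(n^{-1/2})$, and the
rate remainder is slightly larger than $n^{-1/4}$. Corollary~\ref{cor:quant} gives exponential decay and $O(n^{-1/2})$, respectively.
\end{remark}

\begin{remark}[Relation to wringing]
The proofs in \cite{Ahl82}, \cite{FT16} and \cite{Kos22} first discard the badly decoded message tuples, which makes the inputs dependent.
They then restrict the joint law until the dependence is weak, and must carry the remaining dependence through the converse.
Lemma~\ref{lem:partition} also gains regularity by restriction, but it acts on one codebook at a time, so the inputs stay exactly
independent. For $K=2$, the order of the remainder in Corollary~\ref{cor:quant}(b) is due to Kosut \cite{Kos22}.
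\end{remark}

\begin{remark}[Relation to \cite{YT26}]
The closest earlier strategy is that of Yavas and Tan. They partition the two codebooks separately into cells with sub-Gaussian
projections, and adapt the reference law to each pair of cells. Their aim is the exact second-order term for a class of discrete
memoryless MACs. As outlined in \cite[Sec.~I-B]{YT26}, their cells are constructed for codes near capacity, after passing to a
rectangular subcode and bounding an output divergence, and they also make quadratic forms concentrate. Our cells have only the
properties \eqref{eq:radius}--\eqref{eq:tail}, but they come directly from the geometry of an arbitrary codebook.
\end{remark}

%% ====================================================================
\section{Concluding Remarks}\label{sec:conc}

A greedy partition of each codebook reduces the strong converse for the $K$-user Gaussian MAC to the single-user calculation, and
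yields exponential decay and an $O(n^{-1/2})$ rate remainder at the same time. The constant $b$ was chosen for brevity, and we
determine neither the best exponent nor the best second-order coefficient. The argument depends on the Euclidean computation
\eqref{eq:cap} and on the translation invariance of the channel. We do not know whether an equally simple weight exists for discrete
memoryless MACs.

%% ====================================================================
\appendix[Proof of Theorem~\ref{thm:spectrum}]

\emph{Cells for a general law.} Let $\mu$ be a Borel probability measure on $\{\bx:\|\bx\|^2\le nP\}$. We first show that
Lemma~\ref{lem:partition} holds with Borel sets $A$ as cells, with $\mu(A)$ in place of $|A|/M$, and with a vector of law $\mu(\cdot\,|\,A)$ in
place of $\bu(J)$. As long as the unassigned set $B$ has $\mu(B)>e^{-t}$, maximize
\[
f(\bc,r)\equiv\mu\bigl(\{\bx\in B:\|\bx-\bc\|\le r\}\bigr)\,e^{-r^2/(2a)}\qquad\mbox{over }\bc\in\R^n,\ 0\le r\le\sqrt{nP}.
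\]
The maximum is attained, because $f$ is upper semicontinuous and vanishes for $\|\bc\|>2\sqrt{nP}$. For a maximizer $(\bc,r)$, take
$A\equiv\{\bx\in B:\|\bx-\bc\|\le r\}$ as the next cell, so that \eqref{eq:radius} holds. The inequality $f(\bc,r)\ge f(0,\sqrt{nP})$ gives
\eqref{eq:size}. In particular $\mu(A)\ge e^{-t-nP/(2a)}$, so the procedure stops after finitely many steps. For $h\le r$, \eqref{eq:cap} and
$f(\bc,r)\ge f(\bc+h\bth,\sqrt{r^2-h^2})$ give \eqref{eq:tail}. For $h>r$ the event in \eqref{eq:tail} is empty.

\emph{The probability bound.} Take $a=N+P_\cS$ and partition the law $\mu_k$ of each $X_k$, $k\in\cS$, in this way. Condition on
$X_k\in A_k$ $(k\in\cS)$ and on $X_\Sc=\bx_\Sc$, and define $\Delta$, $\bs$, $Y_k$, $q$ and $G$ as in Sec.~\ref{sec:bound}. Steps~1 and 2 used
no property of the inputs other than independence, \eqref{eq:radius} and \eqref{eq:tail}, so they apply unchanged. Let $p$ be the density
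of $Z$ under this conditioning. By independence and \eqref{eq:size},
\[
p_{Z|X_\Sc}(\bz\,|\,\bx_\Sc)\ge p(\bz)\prod_{k\in\cS}\mu_k(A_k)\ge e^{-mt-\Delta}p(\bz).
\]
The event $\{p(Z)<e^{-t}q(Z)\}$ has conditional probability at most $e^{-t}\int q=e^{-t}$. Outside it and on $G$, \eqref{eq:ratio} bounds the
logarithm in \eqref{eq:spectrum} by
\[
L+mt+\Delta+t=n\sfC_\cS+b\sqrt{nt}+(m+1)t.
\]
After averaging over the cells and $\bx_\Sc$, the excluded events have total probability at most $be^{-t}+e^{-t}$, as in Step~3. This
proves \eqref{eq:spectrum}.\hfill$\Box$

\end{document}
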